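# POLICY REGRET IN PARTIALLY OBSERVABLE MARKOV GAMES WITHOUT STATIONARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy regret in partially observable Markov games (POMGs) against an opponent who reacts to the learner's last $m$ policies. Existing guarantees require the reaction rule to be fixed forever and to lie in the learner's model class. We remove both requirements. Suppose that the world and the rule jump $L$ times, otherwise drift by a total of $\Delta$, and are misspecified by a total of $\mathcal E$. Without knowing these quantities, our algorithm has policy regret

$$\widetilde{\mathcal O}\Big(H\Big[\sqrt{(m+\beta)d(L+1)T}+\sqrt d\,(\beta\Delta)^{1/3}T^{2/3}+\sqrt{md\Delta T}+md^{3/2}\Delta+\sqrt d\,\mathcal E\Big]\Big)$$

over $T$ episodes of length $H$, where $d$ is an Eluder dimension and $\beta$ a log-covering number. For $L\ge1$ and $\beta\ge d$ we prove a lower bound that matches every term up to logarithms. For $\beta<d$ it matches every term except the fourth.

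## 1 Introduction

In many applications of multi-agent reinforcement learning, a learner deploys a policy, other agents adjust to it, and the learner sees only part of what follows. Policy regret (Arora et al., 2012) is the natural criterion here, since it evaluates each alternative policy together with the reaction it would have provoked.

The way in which opponents react can itself change. Consider a payment platform that updates its fraud filters. Attackers tune their behavior to the last few filters. They also acquire new tools, some suddenly and some gradually. A filter that provoked a damaging reaction last year may be the best one today. The platform can find this out only by deploying it long enough for the reaction to settle.

Current theory for POMGs excludes such changes. Anonymous (n.d.) states the bound $\widetilde{\mathcal O}(H(m+\sqrt\beta)\sqrt{d_ET})$ for the MOMLE algorithm, where $d_E$ is an Eluder dimension. Arora (2026) reports $\widetilde{\mathcal O}(H\sqrt{H\beta d_ET}+mH\log T)$. Both assume a fixed world, a stationary posterior-Lipschitz opponent, and a model class containing the truth.

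In this paper we determine what it costs to drop stationarity. Our contributions are as follows.

1. **An upper bound.** We prove the bound in the abstract, even against a comparator that may use a different policy in each episode (Theorem 1). No posterior-Lipschitz condition is needed. The factor $m$ in front of $\sqrt T$ in the MOMLE bound becomes $\sqrt m$, even when the rule changes.
2. **Lower bounds.** We prove lower bounds for ordinary policy regret that hold even if the learner knows $(L,\Delta,\mathcal E)$ (Theorem 2). A single change already costs $H\sqrt{mdT}$. In contrast, the $T^{2/3}$ cost of drift is independent of memory.
3. **A concrete class.** We verify our dimension condition for single-step weakly revealing POMGs with linear reactive opponents (Corollary 1).

### 1.1 Overview of Techniques

- **An auction among short-lived learners.** We start optimistic searches at random times and at several accuracies. Each bids roughly the value it expects, and the highest bidder chooses the policy. Offers that fall short are rejected. The loss caused by a bidder, including its warm-up episodes, is then bounded however the environment behaves.
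- **Two time scales.** A searching bidder adds a premium to its bid, so it finishes quickly. At accuracy $\gamma$, it needs drift below about $\gamma/\sqrt d$ only during this search. Afterwards drift $\gamma$ is harmless. This separation gives the sharp term $\sqrt{md\Delta T}$.
- **Searches as audits.** A search that finds a value well above the highest bid at its birth raises an alarm. Since births are random, the alarms measure regret that the learner cannot otherwise see. We double the birth rates when alarms accumulate.
- **Secret sharing.** Our drift lower bounds encode the best action in a polynomial, which is redrawn just before the learner can decode it.

### 1.2 Related Work

**Policy regret and partial observability.** Nguyen-Tang & Arora (2024; 2025) study policy regret in Markov games and show that unrestricted non-stationarity rules out efficient learning. Anonymous (n.d.) and Arora (2026) are the closest works. Both build on optimistic likelihood methods (Liu et al., 2022; 2023). Like Arora (2026), we abandon a policy when the data refute it.

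**Non-stationary learning.** Variation budgets go back to Besbes et al. (2014), and Feng et al. (2023) treat general function approximation. Random exploration at several scales comes from Auer et al. (2019) and the MASTER reduction of Wei & Luo (2021). These works do not model an opponent with memory. Gerogiannis et al. (2026) report flaws in the analysis of MASTER, which we do not use.

**Borrowed tools.** Auctioning control among hypotheses is due to Baum (1999) and Oesterheld et al. (2023). Our confidence sets use known robust tests (Devroye & Lugosi, 2001; Birgé, 2013; Suresh, 2021). The lower bounds use the hidden-interval argument of Garivier & Moulines (2011) and the scheme of Shamir (1979). The factor $\sqrt d$ for misspecification is familiar from linear bandits (Lattimore et al., 2020).

## 2 Problem Setup and Preliminaries

We consider two-player POMGs with horizon $H$, finite state space $\mathcal S$, finite action spaces $\mathcal A,\mathcal B$, and observation spaces of sizes $O_A,O_B$. A world $\theta$ consists of an initial law, transition kernels $\mathbf T_h$ and joint emission kernels $\mathbf E_h$. The learner sees only its own trajectory $\tau$ of observations and actions. Its normalized return is $r(\tau)=H^{-1}\sum_h r_{A,h}(o_{A,h})\in[0,1]$.

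**Interaction protocol.** There are $T\ge4$ episodes. In episode $t$ the world is $\theta_t$, the learner plays $\pi^t\in\Pi$, and the opponent plays $g_t(\pi^{t-m+1},\dots,\pi^t)$. Here $m\ge1$, and $\pi^s=\pi^1$ for $s<1$. The sequence $(\theta_t,g_t)_{t\le T}$ is unknown and is fixed before play.

Write $r_t=r(\tau_t)$, and let $\bar r_t$ be its mean given the past and $\pi^t$. Let $P_t^\pi$ be the law of $\tau$ under $\theta_t$, $\pi$ and $g_t(\pi,\dots,\pi)$. Put $v_t(\pi)=\mathbb E_{P_t^\pi}r$ and $v_t^*=\sup_\pi v_t(\pi)$.

**Policy regret.** Policy regret and its dynamic version are

$$\mathrm{PR}(T)=H\sup_{\pi\in\Pi}\sum_{t}\big(v_t(\pi)-\bar r_t\big)\ \le\ \mathrm{DPR}(T)=H\sum_t\big(v_t^*-\bar r_t\big).$$

**Distances.** Fix $D$ to be either total variation or the Hellinger distance $\|\sqrt p-\sqrt q\|_2$. Both theorems hold for either choice. In both cases $|\mathbb E_Pr-\mathbb E_Qr|\le \mathrm{TV}(P,Q)\le D(P,Q)$. For families indexed by policies, write $\bar D(P,Q)=\sup_\pi D(P^\pi,Q^\pi)$.

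## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

The learner has a finite class $\Xi$ of joint world–adversary models. A model $\xi$ specifies a law $P_\xi^\pi$ for each policy that has been repeated $m$ times. Let $v_\xi(\pi)$ be its mean return, $\pi_\xi$ a maximizer (assumed to exist), and $u_\xi=v_\xi(\pi_\xi)$.

**Definition 1.** The environment is *$(L,\Delta,\mathcal E)$-regular* if there is a set $\mathcal J$ of at most $L$ jump times such that

$$\sum_{t\in[T-1]\setminus\mathcal J}\bar D(P_t,P_{t+1})\le\Delta,\qquad \sum_{t\le T}\min_{\xi\in\Xi}\bar D(P_t,P_\xi)\le\mathcal E .$$

Every environment is regular for some triple. Responses to non-constant policy blocks are unrestricted.

An infinite class can be replaced by a subset that is a $1/T$-cover in $\sup_\pi\|\cdot\|_1$. This increases $\mathcal E$ by at most $\sqrt T$ and does not increase the dimension defined next.

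### 3.2 Complexity of the Model Class

We use a version of the Eluder dimension of Russo & Van Roy (2013).

**Definition 2.** A sequence $(\xi^i,\pi^i)_{i\le n}$ is *$\eta$-eluding* for a reference $\xi^\circ\in\Xi$ if, for all $i$,

$$v_{\xi^i}(\pi^i)-v_{\xi^\circ}(\pi^i)>\eta\qquad\text{and}\qquad\sum_{s<i}D^2\big(P_{\xi^i}^{\pi^s},P_{\xi^\circ}^{\pi^s}\big)\le\eta^2 .$$

The class has *dimension at most $d$*, for an integer $d\ge1$, if $n\le d$ for all such sequences, all references and all $\eta\ge1/T$.

## 4 Main Results

### 4.1 Algorithmic Framework via Audited Auctions

Fix $\delta\in(0,1)$ and set

$$\iota=\lceil10\ln(2T/\delta)\rceil,\qquad \beta=\iota+\lceil2\ln|\Xi|\rceil,\qquad K=d\iota .$$

For each level $j\ge0$, set

$$\gamma_j=2^{-j},\qquad N_j=2^{12}\beta/\gamma_j^2,\qquad c_j=K(m+\gamma_jN_j).$$

Note that $64\sqrt{\beta N_j}=\gamma_jN_j$. Episode $t$ is *recorded* if $t\ge m$ and $\pi^{t-m+1}=\dots=\pi^t$. Its trajectory then has conditional law $P_t^{\pi^t}$.

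**Confidence sets.** Each bidder keeps the set $\mathcal D$ of recorded episodes that it has won. With the antisymmetric test $\phi$ of Lemma 3, define

$$\Sigma(\xi,\xi')=\sum_{s\in\mathcal D}\phi_{P_\xi^{\pi^s},P_{\xi'}^{\pi^s}}(\tau_s),\qquad \mathcal C=\Big\{\xi\in\Xi:\max_{\xi'\in\Xi}\Sigma(\xi,\xi')\le2\beta\Big\}.$$

**Bidders.** A level-$j$ bidder holds one *offer* at a time, consisting of a policy, a claim and a bid. The offer is *rejected* as soon as, for some $k\ge1$, the last $k$ episodes recorded for it satisfy

$$\sum(\text{claim}-r_s)\ \ge\ 64\sqrt{\beta\min\{k,N_j\}}.\tag{1}$$

The bidder proceeds in two stages.

- **Search.** It picks $\xi\in\arg\max_{\mathcal C}u_\xi$ and offers $\pi_\xi$ with claim $u_\xi$ and bid $u_\xi+\gamma_j$. After a rejection it recomputes $\mathcal C$ and repeats. It withdraws if $\mathcal C$ is empty or $K-1$ offers have been rejected.
- **Final offer.** If a search offer with policy $\pi$ and claim $u$ survives $N_j$ recorded episodes, the search *finishes with $(\pi,u)$*. The bidder then offers $\pi$ with claim and bid $u-4\gamma_j$. It withdraws if this offer is rejected.

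**Epochs.** An epoch with rate $\rho=2^{-J}$ uses levels $j=0,\dots,J$. Their lifetimes, birth probabilities and alarm quotas are

$$\ell_j=100\iota^2c_j/\rho,\qquad p_j=2\iota/\ell_j,\qquad A_j=\lceil2p_j\rho T/\gamma_j\rceil+7\iota .$$

A default offer, with a fixed policy and bid $0$, is always present.

> **Algorithm 1: Audited Auction**
>
> **Require:** $\Xi,d,m,T,\delta$, and a power of two $\rho_0\in[2/T,1]$.
>
> Start an epoch with $\rho=\rho_0$. For $t=1,\dots,T$:
>
> 1. Remove every level-$j$ bidder born before $t-\ell_j$. Let $B_t^-$ be the highest remaining bid.
> 2. For each $j\le J$, create a level-$j$ bidder with probability $p_j$. In the first episode of an epoch, create one with probability $1$.
> 3. Play the policy with the highest bid $B_t$, breaking ties by a fixed order of the bidders.
> 4. If the episode is recorded, give $\tau_t$ to the winner, which updates its offer.
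> 5. If the winner has level $j$, was born at time $s$, and has just finished with $u>B_s^-+8\gamma_j$, raise a level-$j$ alarm.
> 6. If $\rho<1$ and some level $j$ has $A_j$ alarms in this epoch, remove all bidders and start a new epoch with rate $2\rho$.

### 4.2 Eluder Conditions

We first relate Definition 2 to the $\ell_2$-type condition used for MOMLE. Given a reference $\xi^\circ$, let $\delta_h^\xi(\pi,\tau)$ be the total variation between the laws of $(o_h,a_h)$ given $\tau_{h-1}$ under $P_\xi^\pi$ and $P_{\xi^\circ}^\pi$. For a window length $\kappa$, put

$$f_\xi(\pi,\tau,h)=\sum_{h'=h}^{\min\{h+\kappa-1,H\}}\delta_{h'}^\xi(\pi,\tau)^2 .$$

**Lemma 1.** *Suppose that for every reference, every $\lambda\ge\kappa$ and every sequence $(\xi^i,x^i)_{i\le n}$,*

$$\max_i\sum_{s<i}f_{\xi^i}(x^s)\le\lambda\quad\Longrightarrow\quad\sum_if_{\xi^i}(x^i)\le d_E\lambda\ln(2n).$$

*Then $\Xi$ has dimension $\widetilde{\mathcal O}(H\kappa d_E)$ for the Hellinger distance.*

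Anonymous (n.d.) imposes this condition on operator errors. Its Lemmas 8–9 and inequalities (25)–(26) assert that those errors and $\delta_h^\xi$ bound each other, up to conditioning factors that its theorem suppresses. Whenever those assertions hold, Lemma 1 applies with the same factors.

Our proofs do not rely on those assertions. Some condition beyond multi-step revealing is necessary, because multi-step revealing POMDPs can force regret $T^{2/3}$ (Chen et al., 2023). For single-step revealing games we can bound $d$ directly.

**Example 1 (Revealing worlds with linear reactive opponents).** The learner's emission matrices $\mathbb O_h\in\mathbb R^{O_A\times|\mathcal S|}$ have full column rank and smallest singular value at least $\alpha$. Against a repeated policy $\pi$, the opponent draws its action from $\Phi_hw_h^\pi(o_{B,h})$. Here $\Phi_h$ is an unknown column-stochastic matrix, and $w_h^\pi(o_B)$ is a known probability vector of length $d_{\rm adv}$. Its dependence on $\pi$ is arbitrary.

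**Lemma 2.** *For total variation, the class in Example 1 has $\sqrt d=\widetilde{\mathcal O}(H^2|\mathcal S|^2|\mathcal A|O_AO_Bd_{\rm adv}/\alpha^2)$.*

Both lemmas are proved in Appendix E.

### 4.3 Policy Regret Bounds

Define

$$\mathfrak R=\sqrt{(m+\beta)dLT}+\sqrt d\,(\beta\Delta)^{1/3}T^{2/3}+\sqrt{md\Delta T}+md^{3/2}\Delta+\sqrt d\,\mathcal E .$$

**Theorem 1 (Policy regret without stationarity).** *Let $\Xi$ have dimension at most $d$. With probability at least $1-\delta$, for every triple for which the environment is $(L,\Delta,\mathcal E)$-regular, Algorithm 1 satisfies*

$$\mathrm{PR}(T)\le\mathrm{DPR}(T)=\widetilde{\mathcal O}\Big(H\Big[\rho_0T+\frac{(m+\beta)d}{\rho_0}+\mathfrak R\Big]\Big).$$

*Here $\widetilde{\mathcal O}$ hides only constants and powers of $\iota$. In particular, $\rho_0\asymp\min\{1,\sqrt{(m+\beta)d/T}\}$ gives*

$$\mathrm{DPR}(T)=\widetilde{\mathcal O}\big(H\big[\sqrt{(m+\beta)dT}+\mathfrak R\big]\big).$$

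*If $L=\Delta=0$, $\mathcal E\le\sqrt T$ and $\rho_0\ge64\sqrt{d\beta/T}$, then also $\mathrm{DPR}(T)=\widetilde{\mathcal O}(H[\rho_0T+md])$.*

**Corollary 1.** *Suppose that in every episode the world and the response to repeated policies belong to Example 1. Run Algorithm 1 on a $1/T$-cover. Then the bound in the abstract holds with $\mathcal E=0$, with $d$ from Lemma 2, and with*

$$\beta=\widetilde{\mathcal O}\big(H(|\mathcal S|^2|\mathcal A||\mathcal B|+|\mathcal S|O_AO_B+|\mathcal B|d_{\rm adv})\big).$$

**Theorem 2 (Lower bound).** *Let $H\ge2$, $m\ge1$, $L\ge1$ and $3\le d\le T$ be integers. Let $20\ln T\le\beta_0\le T$ and $\Delta,\mathcal E\ge0$. There is a class of dimension at most $d$, with $\ln|\Xi|\le\beta_0$, such that every algorithm has, in some $(L,\Delta,\mathcal E)$-regular environment,*

$$\mathbb E\,\mathrm{PR}(T)\ge cH\min\Big\{T,\ \sqrt{(m+\beta_0)dLT}+\sqrt d(\beta_0\Delta)^{1/3}T^{2/3}+\sqrt{md\Delta T}+m\sqrt d\min\Big\{d,\frac{\beta_0}{\ln T}\Big\}\Delta+\sqrt d\,\mathcal E\Big\}.$$

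*The constant $c>0$ is absolute. The world is fixed, known and fully observed, and every $g_t$ is posterior-Lipschitz with constant $1$.*

Take $\delta=1/T$, so that $\beta=\mathcal O(\beta_0)$. In the range of Theorem 2, the two theorems determine the minimax policy regret up to logarithms whenever $\beta_0\ge d$. They do so for every $\beta_0$ if $\Delta\le T/(md^2)$, since then $md^{3/2}\Delta\le\sqrt{md\Delta T}$. Optimality is in terms of $d$ and $\beta$. We do not claim it for the tabular factors in Corollary 1.

**Comparison with prior work.** Neither earlier POMG bound applies once the rule changes or leaves the model class. In the stationary case, Theorem 1 with $\rho_0\asymp\sqrt{d\beta/T}$ gives $\widetilde{\mathcal O}(H\sqrt{d\beta T}+Hmd)$. For $d=\widetilde{\mathcal O}(Hd_E)$, the leading term has the same form as that of Arora (2026).

Lemma 1 contributes a factor $\sqrt{H\kappa}$ that the MOMLE theorem does not display. Its proof absorbs $\kappa$ into constants and omits $\sqrt H$ in the Cauchy–Schwarz step of its Lemma 12.

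Formally inserting a warm-up cost $md$ into Theorem 1 of Wei & Luo (2021) suggests the term $\sqrt{mdLT}$. However, it leaves a factor of at least $m^{1/3}$ in front of $\Delta^{1/3}T^{2/3}$. Theorem 1 removes that factor.

**Proof overview of Theorem 1.** The proof has four steps.

1. The confidence sets tolerate small deviations from a model (Appendix A).
2. A search born in a calm period finishes quickly and estimates $v_t^*$ accurately (Appendix B).
3. Returns nearly cover the winning bids (Appendix C.1).
4. Frequent underbidding causes alarms, and the alarm quotas are not reached once $\rho$ is large enough (Appendices C.2–C.3).

## 5 Conclusion and Discussion

Stationarity can be replaced by an unknown budget of jumps, drift and misspecification, at a cost that we have characterized up to logarithms in the ranges above. The term $md^{3/2}\Delta$ remains unresolved when $\beta<d$ and $\Delta>T/(md^2)$. Like MOMLE, our algorithm needs bounds on $m$ and $d$ and optimizes over the model class, so we make no claim of computational efficiency.

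## References

Anonymous. Policy regret minimization in partially observable Markov games. Manuscript under review, n.d.

R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

L. Birgé. Robust tests for model selection. *IMS Collections*, 2013.

F. Chen, H. Wang, C. Xiong, S. Mei, and Y. Bai. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333, 2023.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

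S. Feng, M. Yin, R. Huang, Y.-X. Wang, J. Yang, and Y. Liang. Non-stationary reinforcement learning under general function approximation. arXiv:2306.00861, 2023.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

A. Gerogiannis, Y.-H. Huang, and V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

Q. Liu, P. Netrapalli, C. Szepesvári, and C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

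T. Nguyen-Tang and R. Arora. Policy-regret minimization in Markov games with function approximation. *ICML*, 2025.

C. Oesterheld, A. Demski, and V. Conitzer. A theory of bounded inductive rationality. arXiv:2307.05068, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

A. T. Suresh. Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*, 2021.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

## A Validity of Confidence Sets

### A.1 A robust test

**Lemma 3.** *For laws $P,P'$ on a finite set there is a function $\phi_{P,P'}=-\phi_{P',P}$ such that, for every law $Q$,*

$$\ln\mathbb E_Qe^{\phi_{P,P'}}\le D^2(Q,P)-D^2(P,P')/128 .$$

*Proof.* Write $y=D(Q,P)$.

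For total variation, let $x=D(P,P')$ and $\psi=\frac12\operatorname{sign}(p'-p)$. Set $\phi=x\big(\psi-\frac12\mathbb E_P\psi-\frac12\mathbb E_{P'}\psi\big)$. Since $\mathbb E_{P'}\psi-\mathbb E_P\psi=x$, we have $\mathbb E_Q\phi\le xy-x^2/2$. Hoeffding's lemma gives $\ln\mathbb E_Qe^\phi\le xy-3x^2/8\le y^2-x^2/8$.

For the Hellinger distance, let $\psi=(p'-p)/(p'+p)$, with $0/0=0$, and set $\phi=\psi/16$. Put $x^2=\sum(p-p')^2/(p+p')\ge D^2(P,P')$. Then $\mathbb E_P\psi=-x^2/2$ and $\mathbb E_P\psi^2\le x^2$. Write $\sqrt q=\sqrt p+e$ with $\|e\|_2=y$. By Cauchy–Schwarz,

$$\mathbb E_Q\psi\le-x^2/2+2xy+y^2\le-x^2/4+5y^2,\qquad\mathbb E_Q\psi^2\le2x^2+2y^2 .$$

Now $e^\phi\le1+\phi+\phi^2$ gives $\mathbb E_Qe^\phi\le1+y^2-x^2/128$. ∎

### A.2 The good event

Set

$$n_j=K(m+N_j),\qquad W_j=100\iota^2n_j,\qquad\epsilon_j=\sqrt{\beta/(KN_j)}=\gamma_j/(64\sqrt K).$$

In every epoch $J+3\le\iota$ and $W_j\le\ell_j$, and $\ell_j$ increases with $j$. Let $\operatorname{var}[s,t]$ be the sum of $\bar D(P_{t'},P_{t'+1})$ over $t'\in[s,t)\cap[T-1]$.

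Call $t\in[T]$ *$j$-calm* if some $\xi^\circ\in\Xi$ satisfies $\bar D(P_s,P_{\xi^\circ})\le\epsilon_j$ for all $s\in[t,t+W_j)\cap[T]$. Let $U_j$ be the number of times that are not $j$-calm.

For the rate $2^{-J}$, let $S_{J,j}$ be the set of $t\in[T]$ for which at least one of the following holds:

- $t$ is not $j$-calm;
- more than $\ell_j/2$ times in $[t-\ell_j,t)\cap[T]$ are not $j$-calm;
- $\operatorname{var}[t-\ell_j,t]>\gamma_j$.

These objects are deterministic.

Draw independent birth coins $Z_{J,j,t}\sim\mathrm{Bernoulli}(p_j)$ in advance, and reveal each at time $t$. Let $Y_{J,j,t}$ indicate that $t$ lies in the epoch of rate $2^{-J}$, is $j$-calm, and has $B_t^-<v_t^*-9\gamma_j$. This indicator is determined before $Z_{J,j,t}$ is revealed. We drop $J,j$ from $Y$ and $Z$.

**Lemma 4.** *With probability at least $1-\delta$, the following hold for all bidders and all $(J,j)$.*

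*(E1) At all times and for all $\xi,\xi'$,*

$$\Sigma(\xi,\xi')\le\beta+\sum_{s\in\mathcal D}\Big[D^2(P_s^{\pi^s},P_\xi^{\pi^s})-\tfrac1{128}D^2(P_\xi^{\pi^s},P_{\xi'}^{\pi^s})\Big].$$

*(E2) Any $k$ consecutive samples of a bidder satisfy $|\sum(r_s-v_s(\pi^s))|\le\sqrt{\beta k}$. Also $\sum_{t\le T}(r_t-\bar r_t)\le\sqrt{\beta T}$.*

*(E3) If $S$ is a subinterval of $[T]$ or $S=S_{J,j}$, then $\sum_{t\in S}Z_t\le2p_j|S|+\iota$.*

*(E4) If $t>\ell_j$ and $t\in[T]\setminus S_{J,j}$, then $Z_s=1$ for some $j$-calm $s\in[t-\ell_j,t)$.*

*(E5) For all $s$, $\ p_j\sum_{t\le s}Y_t\le2\sum_{t\le s}Y_tZ_t+2\iota$.*

*Proof.* There are at most $T^3$ possible bidders. Whether an episode enters a bidder's data is decided before its trajectory is drawn.

Lemma 3 and Ville's inequality give (E1), with failure probability $|\Xi|^2e^{-\beta}\le e^{-\iota}$ per bidder. Azuma–Hoeffding gives each instance of (E2) with failure probability at most $2e^{-2\beta}\le e^{-\iota}$.

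Each instance of the other events also fails with probability at most $e^{-\iota}$. For (E3), use $\mathbb Ee^{Z_t}\le e^{2p_j}$. For (E4), use $(1-p_j)^{\ell_j/2}\le e^{-\iota}$. For (E5), apply Ville's inequality to the supermartingale $\exp\sum_{t\le s}Y_t(p_j/2-Z_t)$.

The total failure probability is at most $10T^5e^{-\iota}\le\delta$. ∎

Appendices B and C work on this event. By (E3), an interval of length $n$ within an epoch contains at most $2p_jn+2\iota$ births of level $j$, including the forced one.

## B Optimism and the Duration of a Search

We first count warm-up episodes. Within an epoch, the policy changes only when the list of offers changes. Each bidder changes that list at most $K+1\le2K$ times. Hence, for any interval $I$ inside an epoch,

$$\#\{\text{unrecorded episodes in }I\}\le m+2Km\cdot\#\{\text{bidders present at some time in }I\}.\tag{2}$$

**Lemma 5 (Calm searches).** *Let a level-$j$ bidder be born at a $j$-calm time $t$, with witness $\xi^\circ$. Put $I=[t,t+W_j)$.*

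*(a) While searching in $I$, it does not withdraw, and its claims are at least $u_{\xi^\circ}$.*

*(b) If its epoch contains $I$, it finishes its search within $I$.*

*(c) If it finishes with $(\pi,u)$, then $v_t^*-\gamma_j\le u\le v_t(\pi)+2\gamma_j$.*

*Proof.* Write $\gamma=\gamma_j$, $N=N_j$, $v^\circ=v_{\xi^\circ}$ and $u^\circ=u_{\xi^\circ}$. Consider any offer of any bidder, with policy $\pi'$. By (E2) and calmness, any $k$ consecutive samples that it collects in $I$ satisfy

$$\Big|\sum\big(r_s-v^\circ(\pi')\big)\Big|\le\sqrt{\beta k}+k\gamma/64 .\tag{3}$$

For $k\le N$ the right side is at most $2\sqrt{\beta k}$.

**(a)** While searching in $I$, the bidder has at most $KN$ samples, and $KN\epsilon_j^2=\beta$. So (E1) gives, for all $\xi$,

$$\Sigma(\xi^\circ,\xi)\le2\beta-\tfrac1{128}\sum_{s\in\mathcal D}D^2(P_\xi^{\pi^s},P_{\xi^\circ}^{\pi^s}).$$

Thus $\xi^\circ\in\mathcal C$, and every claim is at least $u^\circ$. If $\xi\in\mathcal C$, antisymmetry gives $\Sigma(\xi^\circ,\xi)\ge-2\beta$, and so

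$$\sum_{s\in\mathcal D}D^2(P_\xi^{\pi^s},P_{\xi^\circ}^{\pi^s})\le512\beta.\tag{4}$$

Suppose a search offer with gap $g=u_\xi-v^\circ(\pi_\xi)$ is rejected in $I$. By (1) and (3), $kg\ge62\sqrt{\beta k}$ for some $k\le N$. Hence $g>\gamma/2$, and the offer collected at least $62^2\beta/g^2$ samples.

Fix $\eta\in\{1/2,1/4,\dots,\gamma/2\}$, so that $\eta\ge1/T$. Each rejected offer with $g\in(\eta,2\eta]$ collected at least $961\beta/\eta^2$ samples. By (4), these offers form an $\eta$-eluding sequence, so there are at most $d$ of them. In total at most $d(j+1)\le K-2$ offers are rejected, and the bidder does not withdraw.

**(b)** Suppose it does not finish. Since $W_j\le\ell_j$, part (a) shows that it bids at least $u^\circ+\gamma$ throughout $I$. In particular the default offer never wins.

*Every offer collects at most $5N$ samples in $I$.* This is clear for search offers of level at most $j$. Any other winning offer has claim at least $u^\circ+\gamma/2$. By (3), its shortfall over $5N$ samples is at least

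$$5N\gamma\cdot\tfrac{31}{64}-\sqrt{5\beta N}=(155-\sqrt5)\sqrt{\beta N}>64\sqrt{5\beta N},$$

so it is rejected by then.

Call a bidder *new* if it has level $i<j$ and is born in $I$. If it finishes in $I$ with claim $u'$, then (1) and (3) give $u'\le u^\circ+2\gamma_i$. Its final bid is then below $u^\circ$ and never wins in $I$. So a new bidder collects at most $KN_i$ samples in $I$. There are at most $2p_iW_j+2\iota$ new bidders of level $i$.

The other level-$i$ bidders present in $I$ were born in an interval of length at most $2\ell_i$. There are at most $10\iota$ per level, and at most $10\iota^2$ in all. Each collects at most $5KN$ samples in $I$.

Add the unrecorded episodes using (2). Since $p_in_i\le2\iota n_i/W_i=1/(50\iota)$, we get

$$W_j\le m+50\iota^2n_j+\sum_{i<j}(2p_iW_j+2\iota)\,2n_i\le55\iota^2n_j+0.08W_j=0.63W_j .$$

This is a contradiction.

**(c)** By (b), a search that finishes does so in $I$. By (a), $u\ge u^\circ\ge v_t^*-\epsilon_j$. Survival of (1) with $k=N$, together with (3), gives $u\le v^\circ(\pi)+\gamma+\gamma/32\le v_t(\pi)+2\gamma$. ∎

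**Lemma 6 (Persistence).** *In the setting of Lemma 5, let $s\in[t,t+\ell_j]$ lie in the same epoch, with $\operatorname{var}[t,s]\le\gamma_j$. Then the bidder is present in episode $s$ and bids at least $v_s^*-6\gamma_j$.*

*Proof.* If it is still searching, then $s\in I$ and its bid is at least $u_{\xi^\circ}+\gamma_j\ge v_t^*\ge v_s^*-\gamma_j$.

Otherwise, Lemma 5(c) shows that its final claim satisfies

$$v_s^*-6\gamma_j\le u-4\gamma_j\le v_{t'}(\pi)-\gamma_j\qquad\text{for all }t'\in[t,s].$$

By (E2), its shortfall over $k$ consecutive samples is at most $\sqrt{\beta k}-\gamma_jk$. This is below the threshold in (1) for $k\le N_j$ and negative for $k>N_j$. So the offer has not been rejected. ∎

## C Bounding Cumulative Regret

We split $v_t^*-r_t=(v_t^*-B_t)+(B_t-r_t)$.

### C.1 The cost of overbidding

**Lemma 7.** *In an epoch of rate $\rho=2^{-J}$, $\ \sum_t(B_t-r_t)\le\rho T+10\iota^2c_J$.*

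*Proof.* A level-$j$ offer was not rejected before its last sample. Its total shortfall from its claim is therefore at most $\gamma_jN_j+1$. The premium of a search offer adds at most $\gamma_jN_j$. So the recorded episodes of a bidder contribute at most $3K\gamma_jN_j$. Those of the default offer contribute at most $0$.

Each unrecorded episode contributes at most $2$. By (2) and (E3), the total is at most

$$2m+\sum_{j\le J}4c_j(2p_jT+2\iota).$$

The claim follows from $p_jc_j=\rho/(50\iota)$. ∎

### C.2 Alarms and underbidding

**Lemma 8.** *In an epoch of rate $\rho=2^{-J}<1$,*

$$\sum_t(v_t^*-B_t)\le9\rho T+18\sum_{j\le J}\big(\gamma_jU_j+4\rho T+10\gamma_j\ell_j\big).$$

*Proof.* Let $M_j$ count the times in the epoch with $B_t^-<v_t^*-9\gamma_j$. We have $B_t\ge B_t^-\ge0$. A gap $v_t^*-B_t^-$ exceeding $9\rho$ lies in $(9\gamma_j,18\gamma_j]$ for some $j\le J$. So the left side is at most $9\rho T+18\sum_j\gamma_jM_j$.

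Let $s$ be the last time of the epoch. Suppose $t\le s-W_j+1$ and $Y_tZ_t=1$. By Lemma 5, the level-$j$ bidder born at $t$ finishes within the epoch, with $u\ge v_t^*-\gamma_j>B_t^-+8\gamma_j$. It therefore raises an alarm.

The epoch has at most $A_j$ alarms of level $j$. By (E5),

$$M_j\le U_j+W_j+(2A_j+2\iota)/p_j\le U_j+4\rho T/\gamma_j+10\ell_j.\qquad∎$$

**Lemma 9.** *If $\gamma_j|S_{J,j}|\le\rho T$ for all $j\le J$, then an epoch of rate $\rho=2^{-J}$ reaches no alarm quota.*

*Proof.* Consider a level-$j$ bidder born at $t\notin S_{J,j}$, after the first $\ell_j$ episodes of the epoch. By (E4), another level-$j$ bidder was born at a $j$-calm time in $[t-\ell_j,t)$. Lemma 6 then gives $B_t^-\ge v_t^*-6\gamma_j$. By Lemma 5(c), the bidder born at $t$ can only finish with $u\le v_t^*+2\gamma_j\le B_t^-+8\gamma_j$. It raises no alarm.

By (E3), the remaining level-$j$ bidders number at most $(2p_j|S_{J,j}|+\iota)+(5\iota+1)<A_j$. ∎

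### C.3 Final regret bound

*Proof of Theorem 1.* If $t$ is not $j$-calm, then $\min_\xi\bar D(P_t,P_\xi)>\epsilon_j/2$ or $\operatorname{var}[t,t+W_j]>\epsilon_j/2$. Each increment belongs to at most $W_j$ such windows. The same counting applies to windows of length $\ell_j$. Hence

$$U_j\le\frac{2\mathcal E}{\epsilon_j}+W_j\Big(L+\frac{2\Delta}{\epsilon_j}\Big),\qquad U_j\le|S_{J,j}|\le3U_j+\ell_j\Big(L+\frac\Delta{\gamma_j}\Big).$$

For $\gamma_j\ge\rho=2^{-J}$ we have, up to absolute constants,

$$\gamma_jW_j\le\gamma_j\ell_j\lesssim\frac{\iota^3d(m+\beta)}\rho,\qquad W_j\lesssim\iota^3d\Big(m+\frac\beta{\rho^2}\Big),\qquad\ell_j\lesssim\iota^3d\Big(\frac m\rho+\frac\beta{\rho^2}\Big).$$

Also $\gamma_j/\epsilon_j=64\sqrt{d\iota}$. So for an absolute constant $C$,

$$\gamma_j|S_{J,j}|\le\Gamma(\rho):=C\iota^4\Big[\sqrt d\,\mathcal E+\frac{d(m+\beta)L}\rho+d^{3/2}\Big(m+\frac\beta{\rho^2}\Big)\Delta+\frac{dm\Delta}\rho\Big].$$

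Let $\rho^*$ be the smallest power of two with $\rho^*\ge\rho_0$ and $\Gamma(\rho^*)\le\rho^*T$. Solving term by term gives $\rho^*T=\widetilde{\mathcal O}(\rho_0T+\mathfrak R)$. If $\rho^*\ge1$, the first bound follows from $\mathrm{DPR}(T)\le HT$. Assume $\rho^*<1$.

By Lemma 9, every epoch has rate in $[\rho_0,\rho^*]$. Moreover $\gamma_jU_j\le\rho^*T$ for every $j$. This follows from $\Gamma(\rho^*)\le\rho^*T$ when $\gamma_j\ge\rho^*$, and from $U_j\le T$ otherwise.

Lemmas 7 and 8 now bound $\sum(v_t^*-r_t)$ in each epoch by $\widetilde{\mathcal O}(\rho^*T+d(m+\beta)/\rho_0)$. There are at most $\iota$ epochs. By (E2), replacing $r_t$ with $\bar r_t$ adds at most $\sqrt{\beta T}\le\rho_0T+\beta/\rho_0$. This proves the first bound. The tuned bound follows, using $\mathrm{DPR}(T)\le HT$ if $(m+\beta)d>T$.

For the last statement, the constant environment is within $T^{-1/2}\le\rho_0/(64\sqrt K)$ of a model. All times are therefore calm at all levels in use, and every $S_{J,j}$ is empty. By Lemma 9 there is one epoch. The forced birth and (E4) give a level-$J$ birth in $[t-\ell_J,t]$ for every $t$. Lemma 6 yields $B_t\ge v_t^*-6\rho_0$. Finish with Lemma 7 and (E2), noting that $d\beta/\rho_0\le\rho_0T$. ∎

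## D Lower Bounds

### D.1 The games

Let $\Pi$ consist of the policies that play one fixed action $a$ at every step. At step 1 the opponent chooses a signal and a reward bit. The state records this pair and never changes again. Both players observe the state, and the learner earns the bit at each of steps $2,\dots,H$. The opponent's later actions are fixed.

The posterior-Lipschitz condition compares two policy blocks at each step. It bounds the $\ell_1$ distance between the responses by a constant times the largest $\ell_1$ distance between the learner's posterior-predictive action laws. For distinct blocks here, the latter distance is $2$. So every rule satisfies the condition with constant $1$.

We measure regret in units of the bit, and multiply by $H-1\ge H/2$ at the end. Normalized value gaps are at most the gaps in the mean of the bit. We check the dimension in total variation and the budgets in Hellinger distance, which covers both choices of $D$.

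Call an episode *settled* if its block of $m$ actions is constant. Settled episodes with different actions are at least $m$ apart. It suffices to prove the bound $c\min\{T,\cdot\}$ for each term of Theorem 2 separately.

### D.2 The terms $\sqrt{mdLT}$ and $\sqrt{md\Delta T}$

For $m=1$ these terms, capped at $T$, are dominated by those of D.3. Let $m\ge2$, and put

$$k=d-1,\qquad\nu=\min\Big\{T,\Big\lfloor\frac{L+\lfloor\Delta/2\rfloor+1}2\Big\rfloor\Big\},\qquad M=\lfloor T/\nu\rfloor .$$

**The class.** Actions are vectors $a\in[k]^\nu$. Model $(n,i)\in[\nu]\times\{0,\dots,k\}$ emits the signal $n$. Its bit is $0$ in unsettled episodes. In settled episodes the bit has mean $1$ if $a_n=i$, and $1/2$ otherwise. Thus $\ln|\Xi|\le2\ln T$.

An eluding sequence has $\eta<1/2$. Let the reference be $(n,i_0)$. A model with another signal is at distance $1$ at every action, so it can only come first. A model $(n,i)$ with positive gap at $a$ has $a_n=i\ne i_0$ and distance $1/2$ there, so it cannot occur again. The dimension is at most $k+1=d$.

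**The environment.** Use $\nu$ phases of length $M$, keeping the last rule for any leftover episodes. Let

$$w=\big\lfloor\min\{M,\sqrt{Mk(m-1)/2}\}\big\rfloor\ge1 .$$

Each phase contains $n_w=\lfloor M/w\rfloor\ge M/(2w)$ disjoint windows of length $w$. Hence $w\le kn_w(m-1)$.

For each phase $n$, independently draw a fair coin, a uniform window and a uniform $i_n\in[k]$. On tails, use model $(n,0)$ throughout. On heads, switch from $(n,0)$ to $(n,i_n)$ at the start of the chosen window.

There are at most $2\nu-1\le L+\lfloor\Delta/2\rfloor$ changes, each of size less than $2$. So the environment is regular. The single action $(i_1,\dots,i_\nu)$ is optimal in every episode.

**The regret.** Condition on the history before a phase. Let $X$ be the expected number of its unsettled episodes on tails. The expected regret on tails is at least $X/2$.

A window with $x$ unsettled episodes contains at most $1+x/(m-1)$ distinct settled actions. Couple heads with tails until the first settled play of an action with $a_n=i_n$ in the chosen window. The probability that no such play occurs is at least

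$$1-\frac1k-\frac X{kn_w(m-1)}\ge\frac12-\frac Xw .$$

In that case the regret on heads is at least $w/2$. The expected regret of the phase is therefore at least $X/4+(w/4)(1/2-X/w)=w/8$.

The total is at least $\nu w/8\gtrsim\min\{T,\sqrt{md(L+\Delta)T}\}$.

### D.3 The terms $\sqrt{\beta_0dLT}$, $\sqrt d(\beta_0\Delta)^{1/3}T^{2/3}$ and $\sqrt d\,\mathcal E$

**The class.** Let $q\in[T^8,2T^8)$ be a power of two, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Put $k=\lfloor\beta_0/\ln q\rfloor-1\ge1$ and $b=\frac12k\ln q\ge\beta_0/6$. For a parameter $0<\epsilon\le1/(2\sqrt d)$, set $\gamma=\epsilon\sqrt d/4$.

Actions are elements of $\mathbb F_q$. Models are polynomials $f$ of degree at most $k$, so $\ln|\Xi|\le\beta_0$. The *secret* of $f$ is its coefficient of degree $k$.

The bit has mean $\gamma$ if the current action is the secret, and is $0$ otherwise. The signal is an independent triple $(x,z,y)$. Here $x,z$ are independent and uniform in $\mathbb F_q$, and $y\in\{\pm1\}$ has conditional mean $\epsilon\chi(zf(x))$.

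Distinct models are at total variation at least $\frac\epsilon2\Pr[f(x)\ne f'(x)]\ge\epsilon/4$ at every action. An eluding sequence of length $n$ thus has $(n-1)\epsilon^2/16\le\eta^2<\gamma^2$, so $n\le d$.

Both values of $y$ have conditional probability at least $1/4$. Hence models with the same secret are at Hellinger distance at most $\sqrt2\epsilon$.

**The environment.** Draw a uniform secret. Every $M=\lfloor b/\epsilon^2\rfloor$ episodes, draw a fresh uniform polynomial with that secret. There are at most $T/M\le2T\epsilon^2/b$ changes.

Fix the secret, and let $f,f'$ be independent draws. The chi-square divergence of one phase's signals from uniform signals is at most

$$\mathbb E_{f,f'}\big(1+\epsilon^2\Pr\nolimits_x[f(x)=f'(x)]\big)^M-1\le q^{-k}e^b+e^{bk/q}-1\le q^{-1/2}+2T^2/q\le2T^{-4}.$$

Given the secret, phases are independent. By Pinsker's inequality, the whole signal sequence is within $T^{-3/2}\le1/8$ of uniform in total variation.

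All bits are zero until the secret is first played. With uniform signals and zero bits, the learner plays it with probability at most $T/q$. So it never plays the secret with probability at least $1-T/q-1/8\ge1/2$. The expected regret is at least

$$\gamma T/2=\epsilon\sqrt d\,T/8.\tag{5}$$

Take $\epsilon$ to be the minimum of $1/(2\sqrt d)$ and one of the following.

- With $\sqrt{bL/(2T)}$, there are at most $L$ changes.
- With $(b\Delta/(3T))^{1/3}$, the total drift is at most $2\sqrt2\,T\epsilon^3/b\le\Delta$.
- With $\mathcal E/(2T)$, use instead the constant environment with the same bit and exactly uniform signals. Its total misspecification is at most $\sqrt2\epsilon T\le\mathcal E$, and (5) still holds.

Substitution in (5) gives the three terms.

### D.4 The remaining drift term

Modify D.3 by taking $k=\min\{\lfloor d/2\rfloor,\lfloor\beta_0/\ln q\rfloor-1\}$ and $M=km$. Let $x$ be the learner's current action. Let $y$ have mean $\epsilon\chi(zf(x))$ in settled episodes, and mean $0$ otherwise.

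In an eluding sequence, each action is the secret of its model and differs from the secret of the reference. The actions are distinct, since a repeat would contribute distance at least $\gamma>\eta$. The last polynomial therefore differs from the reference on at least $n-1-k$ earlier actions, each contributing distance at least $\epsilon/2$. Hence $(n-1-k)\epsilon^2/4<\gamma^2$, so $n<1+3d/4$ and $n\le d$.

A phase contains at most $k$ distinct settled actions. Given the secret, the values of $f$ at any $k$ distinct points are independent and uniform. So when the learner is fed zero bits, the probability of each transcript does not depend on the secret. It plays the secret with probability at most $T/q$, and (5) holds.

The total drift is at most $\sqrt2\epsilon T/(km)$. Choosing $\epsilon=\min\{1/(2\sqrt d),km\Delta/(2T)\}$ gives regret $\gtrsim\min\{T,m\sqrt d\,k\Delta\}$. Since $k\gtrsim\min\{d,\beta_0/\ln T\}$, this proves Theorem 2. ∎

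## E Proofs of Supporting Lemmas

### E.1 Proof of Lemma 1

Fix a reference. Put $\sigma_\xi=\min\{1,\sum_h(\delta_h^\xi)^2\}$ and $F_\xi(\pi)=\mathbb E\sigma_\xi$, with expectations under $P_{\xi^\circ}^\pi$. We claim that

$$\frac{\mathrm{TV}^2(P_\xi^\pi,P_{\xi^\circ}^\pi)}{4H}\le F_\xi(\pi)\le6D^2(P_\xi^\pi,P_{\xi^\circ}^\pi).\tag{6}$$

For the left inequality, couple the trajectories optimally one step at a time. Let $h^*$ be the first step at which the partial sum of the $\delta_h^\xi$ exceeds $1$, or $H+1$ if there is none. This time is predictable. The disagreement probability is at most

$$\mathbb E\sum_{h<h^*}\delta_h^\xi+\Pr[h^*\le H]\le2\,\mathbb E\min\Big\{1,\sum_h\delta_h^\xi\Big\}\le2\sqrt{HF_\xi(\pi)} .$$

For the right inequality, let $R=(P_\xi^\pi/P_{\xi^\circ}^\pi)^{1/2}$. Its step-$h$ factor has conditional mean at most $\exp(-(\delta_h^\xi)^2/2)$. So $\mathbb E[R(1+\sigma_\xi/2)]\le1$. Since $\mathbb ER=1-D^2/2$, we get $\mathbb E[R\sigma_\xi]\le D^2$. Now use $\sigma_\xi\le2R\sigma_\xi+4(1-R)^2$ and $\mathbb E(1-R)^2\le D^2$.

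Take an $\eta$-eluding sequence of length $n$. For each $i$, draw $\lceil\eta^{-2}\rceil$ independent trajectories from $P_{\xi^\circ}^{\pi^i}$. Retain each independently, so that the expected number retained is $1/(100HF_{\xi^i}(\pi^i))$. By (6) this number is at most $1/(25\eta^2)$. List the trajectories in order of $i$.

Call a trajectory in group $i$ *good* if the sum of $\sigma_{\xi^i}$ over earlier retained trajectories is below $1$. By (6), this sum has mean at most $6/25+1/100=1/4$. A trajectory is therefore good with probability at least $3/4$, independently of its own value and retention. For a good trajectory, no term of that sum is truncated.

For each good retained trajectory in group $i$, list the inputs with $h=1,\kappa+1,2\kappa+1,\dots$, paired with $\xi^i$. Stop after the window in which its own cumulative loss reaches $1$, or at the end of the trajectory.

The resulting sequence satisfies the premise of the lemma with $\lambda=2\kappa$, and has length at most $nHT^2$. Each listed trajectory contributes at least its $\sigma_{\xi^i}$, so the expected total loss is at least $3n/(400H)$. Therefore $n\le300H\kappa d_E\ln(2nHT^2)$. ∎

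### E.2 Proof of Lemma 2 and Corollary 1

We use the observable-operator telescoping of Liu et al. (2022), followed by a volume argument.

**Operators.** Fix $\pi$. Let $z_h$ be the joint law of $(\tau_{h-1},s_h)$. Then $q_h=\mathbf O_hz_h$ is the law of $(\tau_{h-1},o_h)$, where $\mathbf O_h$ applies $\mathbb O_h$ to each history block. We have $z_{h+1}=\mathbf K_hz_h$, where the stochastic matrix $\mathbf K_h$ sends $(\tau,s)$ to $((\tau,o,a),s')$ with probability

$$\pi(a\mid\tau,o)\sum_{o_B,b}\mathbf E_h(o,o_B\mid s)\,[\Phi_hw_h^\pi(o_B)]_b\,\mathbf T_h(s'\mid s,a,b).$$

Thus $q_{h+1}=\mathbf M_hq_h$ with $\mathbf M_h=\mathbf O_{h+1}\mathbf K_h\mathbf O_h^\dagger$. Since $\mathbf O_h^\dagger\mathbf O_h=I$, every consecutive product of one model's operators has $\ell_1$ operator norm at most $\Lambda=\sqrt{|\mathcal S|}/\alpha$, and $\Lambda\ge1$.

Mark the reference by $\circ$, and define

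$$e(\xi,\pi)=\|q_1^\xi-q_1^\circ\|_1+\sum_{h<H}\|(\mathbf M_h^\xi-\mathbf M_h^\circ)q_h^\circ\|_1 .$$

With $D=D(P_\xi^\pi,P_{\xi^\circ}^\pi)$, we have

$$2D/\Lambda\le e(\xi,\pi)\le4H\Lambda D.\tag{7}$$

The left inequality follows by telescoping. The right follows from

$$(\mathbf M_h^\xi-\mathbf M_h^\circ)q_h^\circ=(q_{h+1}^\xi-q_{h+1}^\circ)-\mathbf M_h^\xi(q_h^\xi-q_h^\circ).$$

The $(\tau,o,a)$ block of $(\mathbf M_h^\xi-\mathbf M_h^\circ)q_h^\circ$ equals $X_\xi x$, where

$$x=\pi(a\mid\tau,o)\ \mathbf e_{(h,o,a)}\otimes(w_h^\pi(o_B))_{o_B}\otimes z_h^\circ(\tau,\cdot).$$

The matrix $X_\xi$ does not depend on $\pi$, and its columns have $\ell_1$ norm at most $2\Lambda$. One more coordinate accounts for $q_1^\xi-q_1^\circ$. Hence

$$e(\xi,\pi)=\sum_{x\in\mathcal X(\pi)}\|X_\xi x\|_1$$

for a finite multiset $\mathcal X(\pi)\subset\mathbb R^p$ independent of $\xi$. Here $p\le H|\mathcal S||\mathcal A|O_AO_Bd_{\rm adv}$ and $\sum_x\|x\|_1\le HO_AO_B$.

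**Volumes.** Take an $\eta$-eluding sequence of length $n$. With $\mathbb B_1$ the unit $\ell_1$ ball, form the Minkowski sums

$$\mathcal Z_i=\eta\mathbb B_1+\sum_{s<i}\sum_{x\in\mathcal X(\pi^s)}[-x,x].$$

By (7) and Cauchy–Schwarz, $\|X_{\xi^i}y\|_1\le6H\Lambda\sqrt n\,\eta$ for $y\in\mathcal Z_i$. Also $e(\xi^i,\pi^i)>2\eta/\Lambda$. In the norm with unit ball $\mathcal Z_i$, it follows that

$$\sum_{x\in\mathcal X(\pi^i)}\|x\|_{\mathcal Z_i}\ge\frac1{3H\Lambda^2\sqrt n}.$$

Adding $[-x,x]$ to a convex body increases its volume by $2\|x\|_2$ times the volume of its projection onto $x^\perp$. Chords of $\mathcal Z_i$ parallel to $x$ have length at most $2\|x\|_2/\|x\|_{\mathcal Z_i}$. So for any convex body containing $\mathcal Z_i$, the increase is at least $\|x\|_{\mathcal Z_i}\operatorname{vol}\mathcal Z_i$. Therefore

$$\Big(1+\frac1{3H\Lambda^2\sqrt n}\Big)^n\le\frac{\operatorname{vol}\mathcal Z_{n+1}}{\operatorname{vol}\mathcal Z_1}\le(1+nHO_AO_BT)^p .$$

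This gives $\sqrt n\le6H\Lambda^2p\ln(1+nHO_AO_BT)$, which proves Lemma 2.

**The cover.** The $\ell_1$ distance between two trajectory laws is at most the sum of the largest $\ell_1$ differences between their initial, transition, emission and response kernels. Grid the parameters at inverse-polynomial resolution, and keep one class member from each cell that meets the class. This gives a $1/T$-cover with the stated $\beta$. Its total misspecification is at most $1$, so Theorem 1 yields Corollary 1. ∎
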